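# THE EXACT INDEX OF RESOLVABILITY: A CODING THEOREM FOR COMPLEXITY REGULARIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Complexity regularization bounds the risk of an estimated function by a tradeoff between the approximation error and the description length of candidates on an arbitrary list. We determine which such bounds can be achieved by any estimator. For a general loss, approximation error and family of noise distributions, a bound is achievable if and only if a mutual information inequality holds for a single observation. We also find a formula for the minimax risk, given how the target relates to a nested sequence of approximations. For relative entropy loss the formula is the index of Barron and Cover. For bounded distortions of a finite response, it identifies the smallest complexity penalty in terms of Shannon's distortion-rate function. One data compression procedure asymptotically attains the formula for all of these distortions at once. Applications are given to conditional density estimation and to classification by artificial neural networks.

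## 1. Introduction

Suppose that a function is to be estimated from $n$ independent observations, using a countable list $\Gamma$ in which each candidate $f$ has a description length $C(f)$. Barron (1991) bounded the risk of penalized empirical loss minimization in terms of an index of resolvability, the smallest value over the list of approximation error plus penalty. The penalty is a multiple of $\sqrt{C(f)/n}$ for a bounded distortion, and a multiple of $C(f)/n$ for squared error and for likelihood. No structure is required of the list, which is why the theory applies to neural networks.

Two matters were left open there. The penalties were the smallest that the proof allowed, with no converse to say what is possible. And outside the likelihood case, the role of description length had no full explanation in terms of data compression.

We answer both with one principle. From $n$ observations one can form a summary $S$ of the explanatory variable $X$ such that, to first order,

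$$I(f(X);Y\mid S)\le C(f)/n\quad\text{for every } f\in\Gamma. \tag{1}$$

Thus no candidate can shorten the description of a new response $Y$ by more than its own description length per observation. Conversely, there are lists for which the data are worth no more than the least useful summary obeying these constraints.

Three theorems make this precise. The Coding Theorem gives a necessary and sufficient condition for a resolvability bound. The Exact Risk Theorem computes the minimax risk, including its constant, separately for each relation between the target and its approximations. The Universal Attainment Theorem reaches that risk with a sequential code which is told neither the distortion nor the noise distribution.

The closest precedent is Vovk (1998), who characterized the attainable constants in the prediction of individual sequences. There the benchmark is the candidate that happens to be best on the observed sequence, so the lower bounds do not carry over to expected loss on independent data. Weissman and Merhav (2003) related that hindsight benchmark to the distortion-rate function.

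For independent data, Juditsky, Rigollet and Tsybakov (2008) and Audibert (2009) give general sufficient conditions for upper bounds, and Audibert proves lower bounds of matching order for important losses. Van Erven et al. (2015) unify the sufficient conditions for fast rates, and present this as a step toward a characterization like Vovk's. Information bounds on Bayes risk appear in Haussler, Kearns and Schapire (1994), Xu and Raginsky (2022), and Jeon and Van Roy (2024). To our knowledge, neither the characterization nor the exact risk obtained here was known.

Several of our tools come from earlier work. Averaging sequential predictions and applying the chain rule goes back to Barron (1987). The use of a minimax theorem to turn an information inequality into an updating rule is due to Lattimore and György (2021). Our converse builds on the random coding arguments of Wyner (1975) and Han and Verdú (1993); see also Niles-Weed and Zadik (2021). It hides the approximation error in detail too fine to learn, as do Bousquet, Kane and Moran (2019).

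The universal forecaster adapts the calibeating method of Foster and Hart (2023); see also Foster and Hart (2026) and Chen et al. (2026). Forecasts that serve many losses are studied by Gopalan et al. (2022) and Liu, Luo and Ratliff (2026). What we add is that one such forecast has the exact optimal risk for each distortion and each target.

Our results concern expected risk. The estimators may be randomized and need not belong to the list, and we make no claims about computation. The upper bounds hold for every list. The lower bounds hold for least favorable lists, so a particular list may still be easier to learn.

### EXAMPLE 1.1: CONDITIONAL DENSITY ESTIMATION

Let the candidates be conditional densities, let $Q_x$ be the true conditional density, and put $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Barron bounds Hellinger risk using approximation error in relative entropy. Birgé (2006) and Baraud, Birgé and Sart (2017) showed, with large constants, that Hellinger approximation error suffices. Consider the bound

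$$E\,d_H^2(Q_X,\hat f(X))\le\inf_{f\in\Gamma}\Big\{\kappa\,E\,d_H^2(Q_X,f(X))+\lambda\frac{C(f)}{n+1}\Big\}.$$

For densities on $[0,1]$, the Coding Theorem shows that it is achievable for all lists if and only if

$$\lambda>1\quad\text{and}\quad\kappa\ge1+\lambda\log\frac{\lambda}{\lambda-1}. \tag{2}$$

### EXAMPLE 1.2: ARTIFICIAL NEURAL NETWORKS

Let $\Gamma$ consist of the signs of networks with discretized weights, and use the zero-one distortion. Suppose that the target $f^*$ divides the inputs into two equally likely classes, and that labels are flipped independently with probability $\nu<1/2$. Let a network $f$ disagree with $f^*$ with probability $\alpha\le1/2$ in each class. Its excess error is then $r=(1-2\nu)\alpha$.

With $h$ the binary entropy, the exact index is $(1/2-\nu)t$, where $t$ is the largest number in $[2\alpha,1]$ such that

$$t\{\log2-h(\nu+r/t)\}\le C(f)/n. \tag{3}$$

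For $r=0$ and fixed $\nu$, the index is proportional to $C(f)/n$ once this ratio is small. For the worst $\nu$ it is asymptotic to $\sqrt{C(f)/(2n)}$. The two classical penalties are thus two regimes of one formula. The universal forecaster asymptotically attains this index without knowing $\nu$, $\alpha$, or which network is $f$.

## 2. Loss Functions and Approximation Errors

Logarithms are natural, and all functions are assumed measurable. Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, which has distribution $P$. The space of $X$ is arbitrary. The space of $Y$ has a countably generated sigma-field and a reference probability measure $\mu$.

Given $X=x$, the response has a density $Q_x$ in a known family $\mathcal Q$. This family expresses whatever is assumed about the noise, and it may consist of all densities. For a finite response we identify densities with probability vectors.

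An estimate at $x$ is a point $b$ of a compact metric space $\mathcal B$. It incurs a loss $\rho(Q_x,b)\in[0,\infty]$, which is lower semicontinuous in $b$. A randomized estimate is a distribution $\beta$ on $\mathcal B$, and $\rho(Q,\beta)$ denotes its average loss. When the loss is convex, $\beta$ may be replaced by its mean. With $X$ independent of the sample, put

$$\operatorname{risk}(\hat f)=E\rho(Q_X,\hat f(X)).$$

By a *bounded distortion* we mean the following case. The response takes $k$ values, $d(y,b)\in[0,1]$ is continuous in $b$, and

$$\rho(Q,b)=\sum_yQ(y)d(y,b)-d^*(Q),\qquad d^*(Q)=\min_b\sum_yQ(y)d(y,b). \tag{4}$$

Then $E\rho(Q_X,f(X))$ is Barron's regret $r(f,f^*)$. The general setting also admits losses, such as squared Hellinger distance, that are not of the form (4).

The candidates take values in a separable metric space $\mathcal A$, and $\sum_{f\in\Gamma}e^{-C(f)}\le1$. The approximation error of $f$ is $E\phi(Q_X,f(X))$, where $\phi(Q,a)\in[0,\infty]$ is upper semicontinuous in $a$. The function $\phi$ may differ from $\rho$. For instance, $\phi=\kappa\rho$ allows a leading constant, and $\phi=\rho+\gamma$ allows an additive one.

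## 3. The Exact Index of Resolvability

Whenever a random density $Q$ is given together with other random variables, it is understood that $Y$ has density $Q$ conditionally on all of them. The *type* of finite-valued candidates $f_1,\dots,f_J$ under $P$ is the joint distribution $\tau$ of

$$(A_1,\dots,A_J,Q)=(f_1(X),\dots,f_J(X),Q_X).$$

A *summary* is any finite-valued random variable $S$ defined jointly with these. The loss of a statistician who sees only $S$ is

$$V(S)=E\min_bE[\rho(Q,b)\mid S].$$

**Definition:** For rates $R=(R_1,\dots,R_J)$ with $0<R_1\le\dots\le R_J$, the *exact index of resolvability* is

$$\Psi(\tau,R)=\sup\{V(S):\ I(A_j;Y\mid S)\le R_j,\ j=1,\dots,J\}. \tag{5}$$

Suppose that an independent, observed coin reveals $S$ with probability $t$ and reveals $(A_1,\dots,A_J)$ otherwise. This multiplies each information by $t$ and retains at least the fraction $t$ of the loss. Hence

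$$\Psi(\tau,tR)\ge t\,\Psi(\tau,R),\qquad0<t\le1. \tag{6}$$

Call a type *nested* if it has finite support and $A_{j-1}$ is a function of $A_j$ for $2\le j\le J$. For a single candidate, the second requirement is vacuous.

To explain the name of (5), take a finite response, the loss $\rho(Q,b)=D(Q\|b)$, and a nested type with $A_j=E[Q\mid A_j]$. Put $A_0=EQ$, $R_0=0$ and $r_j=E\,D(Q\|A_j)$. Then

$$\Psi(\tau,R)=\min_{0\le j\le J}(r_j+R_j). \tag{7}$$

With $R_j=C(f_j)/n$, this is the index of Barron and Cover (1991).

Indeed, $V(S)=H(Y\mid S)-H(Y\mid Q)\le I(A_j;Y\mid S)+r_j$, which gives one inequality. For the other, let $v$ be the minimum in (7), and choose $l$ with $r_{l+1}\le v\le r_l$. Take an independent $T\in\{l,l+1\}$ with $Er_T=v$, and let $S=(T,A_T)$. Then $V(S)=v$. The information $I(A_j;Y\mid S)$ is zero for $j\le l$, and equals $v-r_j\le R_j$ for $j>l$.

We next define the statistical quantity to be compared with $\Psi$. Consider lists $\Gamma_1,\dots,\Gamma_J$, where $\Gamma_j$ contains at most $e^{nR_j}$ functions with values in the range of $A_j$. Let $\mathcal P$ be the set of distributions under which some $f_1\in\Gamma_1,\dots,f_J\in\Gamma_J$ have type $\tau$. Put

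$$M_n(\tau,R)=\sup_{\Gamma_1,\dots,\Gamma_J}\ \inf_{\hat f}\ \sup_{P\in\mathcal P}\operatorname{risk}(\hat f).$$

The first supremum also ranges over the space of $X$. The estimator knows the lists and $\tau$.

Finally, for a bounded distortion and a distribution $p$ of $Y$, Shannon's distortion-rate function $D_p(R)$ is the infimum of $Ed(Y,A)$ over finite-valued $A\in\mathcal B$ with $I(A;Y)\le R$. Define

$$\psi_d=\text{the least concave majorant of }\ R\mapsto\sup_p\{D_p(0)-D_p(R)\},\quad R\ge0. \tag{8}$$

## 4. Bounds on the Statistical Risk and Their Converses

**Coding Theorem for Complexity Regularization:** *For $\lambda>0$ the following statements are equivalent.*

*(a) Every finitely supported random pair $(A,Q)$ in $\mathcal A\times\mathcal Q$ satisfies*

$$\min_bE\rho(Q,b)\le E\phi(Q,A)+\lambda I(A;Y). \tag{9}$$

*(b) For every $n$, every list and every choice of complexities, there is an estimator such that, for all $P$,*

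$$\operatorname{risk}(\hat f)\le\inf_{f\in\Gamma}\Big\{E\phi(Q_X,f(X))+\lambda\frac{C(f)}{n+1}\Big\}. \tag{10}$$

*(c) There is a sequence $\varepsilon_n\to0$ such that (10), with $\varepsilon_n$ added to its right side, is achievable for every finite list with $C(f)=\log|\Gamma|$.*

In particular, a bound that can be achieved asymptotically can be achieved at every sample size with no remainder.

**Exact Risk Theorem:** *For every loss $\rho$, nested type $\tau$ and rates $R$,*

$$M_n(\tau,R)\le\Psi(\tau,R)\ \text{ for all }n,\qquad\lim_{n\to\infty}M_n(\tau,R)=\Psi(\tau,R). \tag{11}$$

*For bounded distortions, with $J$ and $k$ fixed, the distortion, the type and the rates may all vary with $n$. If $nR_1/\log n\to\infty$, then*

$$M_n(\tau,R)\ge(1-o(1))\Psi(\tau,R)-\frac{k+1}{n^2}. \tag{12}$$

Barron's complexities are about $\frac12\log n$ per parameter. The condition for (12) therefore holds whenever the number of parameters tends to infinity, which is the nonparametric case. The lower bounds remain true when the distribution of $X$ is known.

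**Corollary:** *Let $d$ be a bounded distortion, let $\mathcal A=\mathcal B$, and let $\gamma\ge0$. The bound (10) with $\phi=\rho+\gamma$ is achievable for all lists if and only if $\gamma+\lambda R\ge\psi_d(R)$ for all $R\ge0$. For the least favorable lists of $K\ge2$ functions, the minimax value of*

$$\operatorname{risk}(\hat f)-\min_{f\in\Gamma}r(f,f^*)$$

*is at most $\psi_d((\log K)/n)$. It equals $(1-o(1))\psi_d((\log K)/n)$ whenever $\log K/\log n\to\infty$.*

The upper bound in the Corollary is in line with sequential prediction theory. Its main content is the converse.

For the binary zero-one distortion, $D_p(R)=h^{-1}((h(p)-R)_+)$. Convexity of $h^{-1}$ gives

$$\psi_d(R)=\tfrac12-h^{-1}((\log2-R)_+)\sim\sqrt{R/2}\quad\text{as }R\to0.$$

So the constant $1/\sqrt2$ in Barron's first penalty cannot be reduced by any estimator.

The estimator in (11) depends on the loss and on the type. The last theorem removes both dependences.

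**Universal Attainment Theorem:** *Suppose that the response takes $k\ge2$ values, each candidate takes at most $m$ values, $n\ge2$, and $m\log n\le n$. Put*

$$\delta_n=c_k\Big(\frac{m\log n}{n}\Big)^{2/(k+1)},$$

*for a suitable constant $c_k$. There is a randomized forecast $\hat p(x)$ of the response distribution, formed from the sample, the list and the complexities alone, such that*

$$I(f(X);Y\mid\hat p(X))\le\frac{C(f)}n+\delta_n \tag{13}$$

*for all $P$ and all $f\in\Gamma$. For any bounded distortion $d$, let $\hat f_d(x)$ minimize expected distortion under $\hat p(x)$. Then*

$$\operatorname{risk}(\hat f_d)\le\Big(1+\frac{\delta_n}{R_1}\Big)\Psi(\tau,R)+\sqrt{2\delta_n} \tag{14}$$

*for every $P$ and all candidates $f_1,\dots,f_J$ with $C(f_j)\le nR_j$, where $\tau$ is their type.*

The joint distribution in (13) is averaged over the sample and the randomization. To compare (14) with (12), apply it to the union of the lists $\Gamma_j$, with complexities $nR_j+\log J$. The ratio of the resulting bound to $M_n(\tau,R)$ tends to one whenever $R_1/\delta_n\to\infty$ and $\Psi/\sqrt{\delta_n}\to\infty$. In this range, a forecast built only for lossless compression is asymptotically optimal for every bounded distortion.

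## 5. Proofs of the Theorems

We twice use a form of the minimax theorem, which is proved as a Lemma at the end of this section.

### 5.1. PROOF OF THE CODING THEOREM

Clearly (b) implies (c). Assume (c), let $\tau$ be the distribution of a pair in (a), and take $R>I(A;Y)$. A constant summary is allowed in (5). The Exact Risk Theorem, whose proof does not use the present theorem, then gives

$$\min_bE\rho(Q,b)\le\Psi(\tau,R)=\lim_nM_n(\tau,R)\le E\phi(Q,A)+\lambda R.$$

Letting $R$ decrease to $I(A;Y)$ proves (a).

Now assume (a). Let $\mathcal K$ be the set of pairs $(\beta,v)$, where $\beta$ is a distribution on $\mathcal B$, and $v=(v_f)_{f\in\Gamma}$ consists of nonnegative functions of $y$ with $\sum_fv_f\le1$. Give $\beta$ the weak topology, and give each $v_f$ the weak topology of $L^2(\mu)$. Then $\mathcal K$ is convex, compact and metrizable.

Fix weights $w=(w_f)$ with $\sum_fw_f\le1$, and values $a=(a_f)$ in $\mathcal A$. We claim that some $(\beta,v)\in\mathcal K$ satisfies

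$$\rho(Q,\beta)+\lambda\int Q\log\frac1{v_f}\,d\mu\le\phi(Q,a_f)+\lambda\log\frac1{w_f} \tag{15}$$

for all $f\in\Gamma$ and $Q\in\mathcal Q$.

The left side is nonnegative, convex and lower semicontinuous. For the integral, Fatou's lemma shows that its convex sublevel sets are norm closed, and hence weakly closed. We may ignore pairs $(f,Q)$ for which the right side is infinite. By the Lemma, it suffices to satisfy the average of (15) under any finitely supported random choice $(F,Q)$ of the remaining pairs.

Put $A=a_F$. Concentrate $\beta$ at a minimizer in (9), and take $v_f(y)=\Pr\{F=f\mid Y=y\}$. Then

$$E\log\frac1{v_F(Y)}=H(F)-I(F;Y)\le E\log\frac1{w_F}-I(A;Y).$$

Multiplying by $\lambda$ and adding (9) proves the claim.

The solution may be chosen measurably. The right side of (15) is upper semicontinuous in $(w,a)$, so the set of solutions $(w,a,\beta,v)$ is closed. A closed subset of the product of a metric space and a compact metric space, with nonempty sections, contains the graph of a Borel function (Kuratowski and Ryll-Nardzewski 1965). For a version of $v_f$ that is also measurable in $y$, take the lower limit of its averages over refining finite partitions that generate the sigma-field.

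Start with $w_{1,f}=e^{-C(f)}$. At step $i$, let $(\beta_i(x),v^{i,x})$ be the solution for the weights $w_i$ and the values $a_f=f(x)$. Set $w_{i+1,f}=v_f^{i,X_i}(Y_i)$. The new weights again sum to at most one. Taking $Q=Q_{X_i}$ in (15) and averaging gives

$$E\rho(Q_{X_i},\beta_i(X_i))+\lambda E\log\frac1{w_{i+1,f}}\le E\phi(Q_X,f(X))+\lambda E\log\frac1{w_{i,f}}.$$

If $f$ has finite approximation error and complexity, all terms are finite by induction. Sum over $i=1,\dots,n+1$ and drop the last nonnegative logarithm. This proves (10) for

$$\hat f(x)=\frac1{n+1}\sum_{i=1}^{n+1}\beta_i(x),$$

which uses only the first $n$ observations.

### 5.2. PROOF OF THE EXACT RISK THEOREM: UPPER BOUND

Assume that $\Psi(\tau,R)$ is finite, and fix $\eta>0$. There is a finite quantization $Y'$ of $Y$ such that

$$I(A_j;Y)\le I(A_j;Y')+\eta R_1 \tag{16}$$

for every $j$ and every distribution on the support of $\tau$. Indeed, both informations are continuous on this finite-dimensional simplex. Along refining generating partitions the second increases to the first, so Dini's theorem makes the convergence uniform.

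Fix the lists. Let $U(x)$ be the vector of the values of all candidates at $x$, and put $U_i=U(X_i)$. Consider estimators that depend only on $(U_i,Y_i')_{i\le n}$ and $U(x)$. These arguments take finitely many values. The estimators therefore form a compact convex set, on which the risk under each $P\in\mathcal P$ is affine and lower semicontinuous. By the Lemma, it suffices to bound the Bayes risk for a finitely supported prior on $\mathcal P$.

Draw $P$ from such a prior, and let $F_1,\dots,F_J$ be candidates that have type $\tau$ under $P$. Draw $n+1$ observations and an independent uniform index $T\in\{1,\dots,n+1\}$. Put

$$A_j=F_j(X_T),\qquad Q=Q_{X_T},\qquad S=\big(T,(U_i,Y_i')_{i<T},U_T\big).$$

Then $(A_1,\dots,A_J,Q)$ has distribution $\tau$, and $Y_T$ has density $Q$ given these variables and $S$. Since $A_j$ is a function of $(F_j,S)$, the chain rule gives

$$I(A_j;Y_T'\mid S)\le I(F_j;Y_T'\mid S)\le\frac{H(F_j)}{n+1}\le R_j.$$

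Apply (16) conditionally on $S$, and then use (6). This gives $V(S)\le(1+\eta)\Psi(\tau,R)$.

Now use the Bayes decision given $S$, with $U(x)$ in place of $U_T$. This is an estimator of the permitted form, and its average risk is $V(S)$. Letting $\eta\to0$ proves the inequality in (11).

### 5.3. PROOF OF THE EXACT RISK THEOREM: LOWER BOUND

Fix $0<\eta<1$ and a summary $S$ with $I(A_j;Y\mid S)\le(1-\eta)R_j$ for all $j$. By (6), the supremum of $V(S)$ over such summaries is at least $(1-\eta)\Psi(\tau,R)$. We construct lists for which the sample adds almost nothing to $S$.

Put $Z_j=A_j$ for $j\le J$, and $Z_{J+1}=(A_J,Q)$. For $j\le J$, let $K_j$ be the largest power of two not exceeding $e^{nR_j}$. Let $K_{J+1}$ be a multiple of $K_J$, to be chosen below. Take a rooted tree with $K_j$ nodes at depth $j$, in which nodes of equal depth have equally many children.

The variable $X$ consists of $S$ and a label at each node other than the root. Given $S$, the labels at depth one are independent draws from the conditional distribution of $Z_1$. The children of a node at depth $j$ with label $z$ receive independent draws from the distribution of $Z_{j+1}$ given $S$ and $Z_j=z$. By nesting, $S$ and the labels along any path have the original joint distribution.

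Let $\Gamma_j$ consist of the functions that read one label at depth $j$. For each leaf $\theta$, let $P_\theta$ draw $Y$ from the density $Q_\theta$ recorded in the label of $\theta$. Then $P_\theta\in\mathcal P$, and the distribution of $X$ does not depend on $\theta$. Give $\theta$ the uniform prior, and write $\theta_j$ for its ancestor at depth $j$.

We first show that the posterior is spread over many nodes at depth one. Let $p(y\mid s)$ and $p_j(y\mid s,z)$ be the densities of $Y$ given $S$ and given $(S,Z_j)$. For a node $u$ at depth $j$, with label $Z_{u,i}$ in observation $i$, put

$$L_u=\prod_{i=1}^n\frac{p_j(Y_i\mid S_i,Z_{u,i})}{p(Y_i\mid S_i)}.$$

Let $\bar L$ be the average of $L_\ell$ over the leaves $\ell$. It is the marginal density of the sample relative to the distribution in which each $Y_i$ is drawn from $p(\cdot\mid S_i)$. Hence $\Pr\{\bar L<\varepsilon\}\le\varepsilon$. We take $\varepsilon=n^{-4}$.

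Let $\pi_u$ denote the posterior probability of the leaves at or below $u$, and put $W=\pi_{\theta_1}$. Then

$$W=\frac{N_1+\dots+N_{J+1}}{\bar L},$$

where $N_j$ is the sum of $L_\ell/K_{J+1}$ over the leaves whose deepest common ancestor with $\theta$ is $\theta_j$.

Condition on $\theta$, the pairs $(S_i,Y_i)$, and all labels on the path to $\theta$. Labels off this path are still generated by the branching rule, independently for different observations. Each leaf counted in $N_j$ therefore has conditional expected likelihood ratio $L_{\theta_j}$. There are at most $K_{J+1}/K_j$ such leaves, so $N_j$ has conditional expectation at most $L_{\theta_j}/K_j$.

If $W>\varepsilon$ and $\bar L\ge\varepsilon$, then $\sum_jN_j>\varepsilon^2$. When $L_{\theta_j}\le\varepsilon^3K_j$ for all $j$, Markov's inequality bounds the conditional probability of this last event by $(J+1)\varepsilon$. The distribution of $L_\theta$ does not depend on $K_{J+1}$, so we may choose $K_{J+1}$ to make $\Pr\{L_\theta>\varepsilon^3K_{J+1}\}\le\varepsilon$. For $j\le J$ and large $n$ we have $\log(\varepsilon^3K_j)\ge(1-\eta/2)nR_j$. Consequently

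$$\Delta:=\Pr\{W>\varepsilon\}\le(J+3)\varepsilon+\sum_{j=1}^J\Pr\{\log L_{\theta_j}>(1-\eta/2)nR_j\}. \tag{17}$$

Here $\log L_{\theta_j}$ is a sum of $n$ independent copies of

$$\imath_j=\log\frac{p_j(Y\mid S,Z_j)}{p(Y\mid S)},\qquad E\imath_j\le(1-\eta)R_j.$$

A fresh $X$ carries no information about $\theta$. Every estimator therefore has average risk at least

$$E\min_b\sum_\ell\pi_\ell\,\rho(Q_\ell,b), \tag{18}$$

where the $Q_\ell$ are the densities at the leaves of the fresh $X$. Given the sample and the fresh $S$, the subtrees rooted at depth one are independent, and each $Q_\ell$ has the distribution of $Q$ given $S$.

*Fixed type and rates.* The law of large numbers and (17) give $\Delta\to0$. For each of the finitely many densities $q$, put $T_q=\sum_\ell\pi_\ell1\{Q_\ell=q\}$. Given the sample and $S=s$, this is a sum of independent terms in $[0,\pi_u]$, one for each node $u$ at depth one. Its mean is $\Pr\{Q=q\mid s\}$. Its mean squared deviation is therefore at most

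$$E\sum_u\pi_u^2=EW\le\varepsilon+\Delta\to0.$$

So, with probability tending to one, $T_q\ge(1-\eta)\Pr\{Q=q\mid s\}$ for all $q$. Since $\rho\ge0$, the lower limit of (18) is at least $(1-\eta)V(S)$. Taking the supremum over $S$ and letting $\eta\to0$ completes the proof of (11).

*Bounded distortions with varying rates.* Put $B=2\log n$. Since $\imath_j\le\log(1/p(Y\mid S))$, we have $\Pr\{\imath_j>B\}\le k/n^2$. Also,

$$\min(t,B)^2\le(2+B)(e^{-t}-1+t)\quad\text{for all real }t.$$

To see this, note that $e^{-t}-1+t$ is at least $t^2/2$ for $t\le0$. For $t\ge0$ it is increasing and at least $t^2/(2+t)$.

Because $Ee^{-\imath_j}\le1$, the second moment of $\min(\imath_j,B)$ is at most $(2+B)R_j$. By Chebyshev's inequality, the $j$th probability in (17) is at most

$$\frac kn+\frac{8(1+\log n)}{\eta^2nR_j}.$$

Thus $\Delta\to0$ uniformly over the type and the summary.

In (18), discard the subtrees at depth one with $\pi_u>\varepsilon$. The remaining posterior mass has expectation $1-\Delta$. By (4), the remaining loss is a linear combination, with coefficients in $[-1,1]$, of the $k+1$ sums

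$$\sum_\ell\pi_\ell Q_\ell(y)\quad\text{and}\quad\sum_\ell\pi_\ell\,d^*(Q_\ell)$$

over the remaining leaves. These sums do not involve $b$. Given the sample and $S$, each has variance at most $\sum\pi_u^2\le\varepsilon$. Replacing them by their conditional means shows that (18) is at least

$$(1-\Delta)V(S)-(k+1)\sqrt\varepsilon.$$

Taking the supremum over $S$, and then letting $\eta\to0$, proves (12).

### 5.4. PROOF OF THE COROLLARY

Take $\phi=\rho+\gamma$, and let $p$ be the distribution of $Y$. The term $Ed^*(Q)$ cancels from (9), leaving

$$D_p(0)-Ed(Y,A)\le\gamma+\lambda I(A;Y).$$

Every finitely supported distribution of $(A,Y)$ arises, by taking $Q$ to be the distribution of $Y$ given $A$. Hence (9) says exactly that the line $\gamma+\lambda R$ lies above $\psi_d$. The upper bound for $K$ functions follows from a supporting line at $R=(\log K)/n$, with its slope increased slightly if it is zero.

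For the converse, use time sharing in (8). For any $\eta>0$ it gives finite-valued $(S,A,Y)$ such that $I(A;Y\mid S)\le R$ and

$$Ed^*(p(\cdot\mid S))-Ed(Y,A)\ge(1-\eta)\psi_d(R).$$

Let $Q$ be the distribution of $Y$ given $(S,A)$, and let $A'$ be an optimal decision under $Q$. Then $I(A';Y\mid S)\le R$ and $V(S)\ge(1-\eta)\psi_d(R)$. A candidate whose type is the distribution of $(A',Q)$ has zero regret, so (12) bounds the minimax excess risk from below.

Finally, concavity and monotonicity give $\psi_d(R)\ge\min(R,1)\psi_d(1)$. The term $(k+1)/n^2$ is therefore negligible unless $\psi_d$ vanishes identically, in which case the claim is trivial.

### 5.5. PROOF OF THE UNIVERSAL ATTAINMENT THEOREM

We begin with a finite set $G$ of forecasts. Given an integer $N$ and a probability vector $p$, put

$$t_y=\sqrt{p(y)},\qquad v_y=\frac{\lfloor Nt_y\rfloor+1}{N},\qquad s(y)=\frac{v_y^2}{\|v\|^2}.$$

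Two uses of $\log z\le z-1$ give

$$D(p\|s)\le\sum_y\Big\{2t_y^2\log\frac{t_y}{v_y}+v_y^2-t_y^2\Big\}\le\sum_y\frac{(v_y-t_y)^2(v_y+2t_y)}{v_y}\le\frac{3k}{N^2}.$$

Let $G$ consist of all vectors $s$ obtained in this way. The integer vectors $Nv$ lie within distance $\sqrt k$ of the sphere of radius $N$, so $|G|=O(N^{k-1})$.

Give each $f$ prior weight $e^{-C(f)}/2$, and add a constant function $f_0$ with weight $1/2$. We produce forecasts $S_1,\dots,S_n\in G$ in order. Before round $i$, each $f$ has the Laplace predictor

$$q_{f,i}(y\mid a,s)=\frac{n_{a,s,y}+1}{n_{a,s}+k}.$$

Here $n_{a,s}$ counts the earlier rounds in which $f$ had value $a$ and the forecast was $s$, and $n_{a,s,y}$ counts those among them with response $y$. Let $\bar q_i(y\mid x,s)$ be the average of $q_{f,i}(y\mid f(x),s)$ over $f$. The weights are proportional to prior weight times the probability assigned to the earlier responses.

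Choose a distribution $\beta_i(\cdot\mid x)$ on $G$ such that

$$\sum_s\beta_i(s\mid x)\log\frac{\bar q_i(y\mid x,s)}{s(y)}\le\frac{3k}{N^2}\quad\text{for every }y. \tag{19}$$

It exists by the minimax theorem for finite games. Indeed, against any distribution $p$ of $y$, the forecast $s$ has average payoff at most $D(p\|s)$. Draw $S_i$ from $\beta_i(\cdot\mid X_i)$, independently of $Y_i$ given $X_i$ and the past.

Over $l$ rounds in one context $(a,s)$, the Laplace probability is the reciprocal of the product of $\binom{l+k-1}{k-1}$ and the multinomial coefficient of the counts. It is therefore at least $(l+1)^{-(k-1)}$ times the probability under any fixed distribution. There are at most $m|G|$ contexts, and the product of the $\bar q_i$ telescopes to a mixture over $f$. Hence, for every $f$ and every fixed table $q(y\mid a,s)$,

$$\sum_{i=1}^n\log\frac{q(Y_i\mid f(X_i),S_i)}{\bar q_i(Y_i\mid X_i,S_i)}\le C(f)+\log2+m|G|(k-1)\log(n+1).$$

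Take expectations, add (19), and choose $N=\lceil(n/(m\log n))^{1/(k+1)}\rceil$. We obtain

$$\frac1n\sum_{i=1}^nE\log\frac{q(Y_i\mid f(X_i),S_i)}{S_i(Y_i)}\le\frac{C(f)}n+\delta_n. \tag{20}$$

To form $\hat p(x)$, choose $T$ uniformly from $\{1,\dots,n\}$ and draw from $\beta_T(\cdot\mid x)$. With $S=\hat p(X)$, the triple $(X,Y,S)$ has the distribution of $(X_T,Y_T,S_T)$. Let $q$ be the conditional distribution of $Y$ given $(f(X),S)$. The left side of (20) becomes

$$I(f(X);Y\mid S)+E\,D(P_{Y\mid S}\|S).$$

This proves (13). The choice $f=f_0$, with $C(f_0)=0$, gives $E\,D(P_{Y\mid S}\|S)\le\delta_n$.

Given $X$, the forecast $S$ is independent of $Y$, so it is a summary in the sense of Section 3. By (13) and (6),

$$V(S)\le(1+\delta_n/R_1)\Psi(\tau,R).$$

Acting optimally under $S$ instead of $P_{Y\mid S}$ costs at most $\|P_{Y\mid S}-S\|_1$. By Pinsker's inequality, its expectation is at most $\sqrt{2\delta_n}$. This proves (14).

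### 5.6. PROOF FOR EXAMPLE 1.1

Let $\mathcal B$ be the nonnegative part of the unit ball of $L^2(\mu)$, with the weak topology, and put $\rho(Q,b)=2-2\int b\sqrt Q$. Replacing a randomized estimate by its mean leaves this loss unchanged. Rescaling the mean to unit norm, or replacing it by any unit vector of $\mathcal B$ if it is zero, cannot increase the loss. Its square is then a density. Take $\phi=\kappa d_H^2$.

Given $(A,Q)$, put $\bar Q=EQ$, and define

$$s=\frac{E[Q(y)\mid A]}{\bar Q(y)},\qquad u=\frac{E[\sqrt{Q(y)}\mid A]}{\sqrt{\bar Q(y)}}.$$

Then $0\le u\le\sqrt s$. Draw $y$ from $\bar Q$ independently of $A$. We have

$$Ed_H^2(Q,\bar Q)=E(1+s-2u),\qquad I(A;Y)=E(s\log s-s+1).$$

Since a conditional mean minimizes squared error, we also have $Ed_H^2(Q,A)\ge E(s-u^2)$. Thus (9) follows from the pointwise inequality

$$1+s-2u\le\kappa(s-u^2)+\lambda(s\log s-s+1).$$

The right side minus the left is concave in $u$, so it suffices to check the endpoints. At $u=\sqrt s$, the inequality holds for $\lambda\ge1$ because $s\log s\ge2s-2\sqrt s$. At $u=0$, it reads

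$$1+s\le\kappa s+\lambda(s\log s-s+1). \tag{21}$$

The least value of the right side minus the left is $\lambda-1-\lambda e^{-(\kappa-1)/\lambda}$. So (21) holds for all $s>0$ exactly when (2) holds.

For necessity, fix $s>0$. Divide $[0,1]$ into $N>\max(s,1)$ equal cells, and each cell into $N$ equal subcells. Choose a cell and one of its subcells uniformly. Let $Q$ spread mass $s/N$ uniformly on the subcell, and the remaining mass uniformly off the cell. Let $A$ be the uniform density off the cell.

Then $\bar Q=1$, and $E\sqrt Q$ is the constant $\sqrt{(1-1/N)(1-s/N)}+\sqrt s\,N^{-3/2}$. Also $\min_bE\rho(Q,b)=2-2\|E\sqrt Q\|_2$. As $N\to\infty$,

$$N\min_bE\rho(Q,b)\to1+s,\qquad N\,Ed_H^2(Q,A)\to s,\qquad N\,I(A;Y)\to s\log s-s+1.$$

Hence (9) implies (21).

### 5.7. PROOF FOR EXAMPLE 1.2

Put $g(x)=h(\nu+(1-2\nu)x)$, which is concave and increasing on $[0,1/2]$. Given a summary $S$, let $p\le1/2$ be the conditional probability of the less likely target class. Let $z$ be the smaller of $p$ and the conditional probability that $f$ and $f^*$ disagree. Then $V(S)=(1/2-\nu)t$, where $t=2Ep$.

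Fano's inequality and concavity give

$$I(A;Y\mid S)\ge E\{g(p)-g(z)\}\ge E\big[2p\{\log2-g(z/(2p))\}\big].$$

The last integrand is jointly convex in $(p,z)$, and $Ez\le\alpha$. For $t\ge2\alpha$, Jensen's inequality bounds its expectation below by $t\{\log2-g(\alpha/t)\}$, which is the left side of (3).

For equality, take an event of probability $t$ that contains the disagreements and is independent of the target class. Let $S$ be constant on this event and reveal the class elsewhere. This proves the formula.

It remains to prove the minimax statement used in Sections 5.1 and 5.2.

**Lemma:** *Let $g_i:\mathcal K\to[0,\infty]$ be any family of convex lower semicontinuous functions on a compact convex set, and let the $c_i$ be finite constants. Suppose that for each finitely supported probability vector $\pi$ there is a point $z$ with $\sum_i\pi_ig_i(z)\le\sum_i\pi_ic_i$. Then some $z$ satisfies $g_i(z)\le c_i$ for all $i$.*

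**Proof of the Lemma:** By compactness we may assume that the family is finite. Let $\mathcal U$ be the set of finite vectors $u$ for which $g(z)\le u$, coordinatewise, for some $z$. This set is convex and closed, and it lies in the nonnegative orthant. It is nonempty, by the hypothesis with uniform $\pi$.

If $c\notin\mathcal U$, separation gives a vector $\pi$ with $\inf_{u\in\mathcal U}\pi\cdot u>\pi\cdot c$. Since $\mathcal U$ is closed under increasing coordinates, $\pi\ge0$. Since its elements are nonnegative, we may add a small positive number to every coordinate of $\pi$ and keep the strict inequality. After normalization, the hypothesis supplies a point $z$ with $\pi\cdot g(z)\le\pi\cdot c$. Then $g(z)$ is finite and belongs to $\mathcal U$, a contradiction.

## 6. References

Audibert, J.-Y. (2009) "Fast learning rates in statistical inference through aggregation," *Ann. Statist.*, **37**, 1591-1646.

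Baraud, Y., Birgé, L. and Sart, M. (2017) "A new method for estimation and model selection: ρ-estimation," *Invent. Math.*, **207**, 425-517.

Barron, A. R. (1987) "Are Bayes rules consistent in information?" *Open Problems in Communication and Computation*, Springer, 85-91.

Barron, A. R. (1991) "Complexity regularization with application to artificial neural networks," *Nonparametric Functional Estimation and Related Topics*, G. Roussas, editor, Kluwer, 561-576.

Barron, A. R. and Cover, T. M. (1991) "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, **37**, 1034-1054.

Birgé, L. (2006) "Model selection via testing: an alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, **42**, 273-325.

Bousquet, O., Kane, D. and Moran, S. (2019) "The optimal approximation factor in density estimation," *Proc. Conference on Learning Theory*.

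Chen, Y., Huang, Z., Jordan, M. I. and Luo, H. (2026) "Calibeating made simple," arXiv:2603.22167.

Foster, D. P. and Hart, S. (2023) "Calibeating: beating forecasters at their own game," *Theoretical Economics*, **18**, 1441-1474.

Foster, D. P. and Hart, S. (2026) "Proper calibeating," arXiv:2605.26703.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022) "Omnipredictors," *Proc. Innovations in Theoretical Computer Science*.

Han, T. S. and Verdú, S. (1993) "Approximation theory of output statistics," *IEEE Trans. Inform. Theory*, **39**, 752-772.

Haussler, D., Kearns, M. and Schapire, R. E. (1994) "Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension," *Machine Learning*, **14**, 83-113.

Jeon, H. J. and Van Roy, B. (2024) "Information-theoretic foundations for machine learning," arXiv:2407.12288.

Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008) "Learning by mirror averaging," *Ann. Statist.*, **36**, 2183-2206.

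Kuratowski, K. and Ryll-Nardzewski, C. (1965) "A general theorem on selectors," *Bull. Acad. Polon. Sci.*, **13**, 397-403.

Lattimore, T. and György, A. (2021) "Mirror descent and the information ratio," *Proc. Conference on Learning Theory*.

Liu, J., Luo, H. and Ratliff, L. J. (2026) "Omniprediction for all mixable proper losses and beyond," arXiv:2610.41023.

Niles-Weed, J. and Zadik, I. (2021) "It was 'all' for 'nothing': sharp phase transitions for noiseless discrete channels," arXiv:2102.12422.

van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D. and Williamson, R. C. (2015) "Fast rates in statistical and online learning," *J. Mach. Learn. Res.*, **16**, 1793-1861.

Vovk, V. (1998) "A game of prediction with expert advice," *J. Comput. System Sci.*, **56**, 153-173.

Weissman, T. and Merhav, N. (2003) "On competitive prediction and its relation to rate-distortion theory," *IEEE Trans. Inform. Theory*, **49**, 3185-3194.

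Wyner, A. D. (1975) "The common information of two dependent random variables," *IEEE Trans. Inform. Theory*, **21**, 163-179.

Xu, A. and Raginsky, M. (2022) "Minimum excess risk in Bayesian learning," *IEEE Trans. Inform. Theory*, **68**, 7935-7955.
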